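# A Short Proof of the Reward-Loss Bound for Bounded-Parameter POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded-parameter POMDP describes a planning problem whose probabilities and rewards are known only up to intervals. Ni and Liu introduced UL-based value iteration (ULVI) for such problems and bounded the reward it loses, deferring a long proof to a technical report. In this paper, we give a short, self-contained proof of their bound, with the same constants and for all four of their strategies. The setting is theirs: a finite, discounted, finite-horizon problem with no terminal reward, whose true model lies within the intervals. We show that the ULVI policy is exactly optimal in the true model once suitable bounded bonuses are added to the rewards, and the bound follows at once. A two-state example shows that the constants cannot be lowered in the worst case over true and guess models.

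## Introduction

The parameters of a partially observable Markov decision process (POMDP) are seldom known exactly. Ni and Liu (2008a) modeled this situation by bounded-parameter POMDPs (BPOMDPs) and designed the ULVI algorithm to solve them. Their main guarantee, Theorem 4 of that paper, concerns a finite BPOMDP that contains the true model and has discount factor $\gamma<1$. It says that, at every finite horizon, the ULVI policy loses at most

$$\Lambda:=\frac{k\big((1-\gamma)\delta_R+\gamma\eta\,\delta_{\overline R}\big)}{(1-\gamma)^2}$$

against an optimal policy. Here $\delta_R$ and $\eta$ measure the imprecision of the rewards and of the probabilities, $\delta_{\overline R}$ is the range of the upper rewards, and $k$ is 2 or 3 according to the strategy.

Two features of ULVI complicate its analysis. Different nodes of a policy tree are backed up with different models, so the computed vectors need not be values in any single POMDP of the family. In addition, the pruning is lossy and may discard the best tree at any iteration.

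In this paper, we treat both features with one device. We keep the true dynamics and change the rewards. A tree that ULVI keeps is paid exactly the amount by which its backup was overestimated, and every other tree is charged a fixed fine. With these rewards the ULVI policy is exactly optimal. All the payments lie in an interval of length $(1-\gamma)\Lambda$, so removing them costs at most $\Lambda$.

The proof uses only the definition of the algorithm. We then show that $\Lambda$ is asymptotically attained when $\gamma$ is fixed and the imprecision tends to zero.

## Related Work

Interval parameters were studied for completely observable processes by Givan, Leach, and Dean (2000). The model, algorithm and bound considered here are due to Ni and Liu (2008a). They describe their proof as "quite extensive" and refer to a report (Ni and Liu 2008b). We did not have access to that report or to the later journal treatment (Ni and Liu 2013), so we cannot compare the proofs line by line. We know of no other proof of the bound.

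The ingredients of our argument have familiar counterparts. Lemma 1 is an interval form of the one-step estimate behind the simulation lemma (Kearns and Singh 2002; Lobel and Parr 2024). Ross et al. (2009) study the sensitivity of POMDP values to the model, and Varakantham et al. (2007) bound the loss from approximation in value space when the model is known. Choosing a best vector separately for each observation is the usual POMDP backup (Kaelbling, Littman, and Cassandra 1998).

The usual way to combine such ingredients is to run two error recursions, one comparing the computed value with the optimal value and one comparing it with the executed value. We use instead a single induction in which no error accumulates. Viewing a computed answer as the exact answer to a nearby problem is backward error analysis (Wilkinson 1963). Absorbing backup errors into the rewards has been used in offline reinforcement learning (Zanette, Wainwright, and Brunskill 2021; Xie et al. 2021). What we add is the assignment of payments to policy trees, which absorbs the pruning error together with the model error. Our example adapts the two-state chain of Lobel and Parr (2024).

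## POMDP Overview

A POMDP $N$ has finite sets $S$, $A$, $\Omega$ of states, actions and observations, transition probabilities $T$, observation probabilities $O$, rewards $R$, and a discount factor $\gamma\in[0,1)$. The *backup* of vectors $x_o\in\mathbb R^S$, one for each $o\in\Omega$, under action $a$ is

$$B_a^N[x_o]\,(s)=R(s,a)+\gamma\sum_{s'}T(s,a,s')\sum_{o}O(s',a,o)\,x_o(s').\tag{1}$$

A $t$-step *policy tree* $q=\langle a,q_o\rangle$ consists of a root action $a$ and a $(t-1)$-step subtree $q_o$ for each observation. Its value vector is $V_q=B_a^N[V_{q_o}]$, and the empty tree has value $0$. Its value at a belief $b$, that is, a distribution on $S$, is $b\cdot V_q$.

Inequalities between vectors, and the addition of a scalar to a vector, are read coordinatewise. A finite set $\Gamma$ *dominates* a vector $x$, written $x\preceq\Gamma$, if

$$b\cdot x\le\max_{\alpha\in\Gamma}b\cdot\alpha$$

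for every belief $b$. By scaling, this then holds for every vector $b\ge0$. The right side, as a function of the belief, is the *envelope* of $\Gamma$. To *prune* a set is to pass to a minimal subset with the same envelope.

## Bounded-Parameter POMDP Model

A BPOMDP $\widetilde M$ is the set of all POMDPs with given $S,A,\Omega,\gamma$ that satisfy

$$\underline T\le T\le\overline T,\qquad \underline O\le O\le\overline O,\qquad \underline R\le R\le\overline R.$$

The true model $M$ is an unknown member of $\widetilde M$. With $\wedge$ denoting the minimum, the constants in the bound are

$$\delta_R=\max_{s,a}\big(\overline R(s,a)-\underline R(s,a)\big),\qquad \delta_{\overline R}=\max_{s,a}\overline R(s,a)-\min_{s,a}\overline R(s,a),$$

and $\eta=\max_a(\eta_a^T+\eta_a^O)\wedge1$, where

$$\eta_a^T=\max_{s}\Big[\Big(1-\sum_{s'}\underline T(s,a,s')\Big)\wedge\Big(\sum_{s'}\overline T(s,a,s')-1\Big)\Big],$$

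$$\eta_a^O=\max_{s'}\Big[\Big(1-\sum_{o}\underline O(s',a,o)\Big)\wedge\Big(\sum_{o}\overline O(s',a,o)-1\Big)\Big].$$

## The UL-based Value Iteration Algorithm

At iteration $t$, ULVI *keeps* some $t$-step trees $p$ and stores a vector $\overline\alpha_p$ for each. These vectors form the set $\Gamma_t$. Since there is no terminal reward, it starts from the empty tree and $\Gamma_0=\{0\}$.

A *candidate* at iteration $t$ is a tree $p=\langle a,p_o\rangle$ whose subtrees $p_o$ were kept at iteration $t-1$. For $N\in\widetilde M$, put

$$\alpha_p^N=B_a^N[\overline\alpha_{p_o}].$$

The lower and upper bound vectors $\underline\alpha_p$ and $\overline\alpha_p$ are the coordinatewise minimum and maximum of $\alpha^N_p$ over the compact set $\widetilde M$. The vectors between them form the *band* of $p$. An iteration has three steps, throughout which each vector stays attached to its candidate.

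**GenerateL.** The L-set is produced by one of three routines.

- LBP prunes the vectors $\underline\alpha_p$ of all candidates.
- BGM prunes the vectors $\alpha_p^G$ of all candidates, for a guess model $G\in\widetilde M$.
- BLBP runs BGM and then prunes the vectors $\underline\alpha_p$ of the surviving candidates.

**GenerateU.** The U-set is produced by pruning the vectors $\overline\alpha_p$, either of all candidates (UBP) or of the candidates in the L-set (LUBP).

**UL-Pruning.** The vectors of the U-set are examined in turn, and one is deleted whenever those remaining dominate every vector of the L-set. The result is $\Gamma_t$.

The four strategies are LBP+UBP, LBP+LUBP and BGM+LUBP, for which $k=2$, and BLBP+LUBP, for which $k=3$. For an initial belief $b$, the policy executes a kept $t$-step tree $p$ that maximizes $b\cdot\overline\alpha_p$.

Note that *$\Gamma_t$ dominates every vector of the L-set*. Each such vector lies below the upper bound vector of its candidate, so the U-set dominates it, and UL-Pruning preserves this property.

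## The Bound of Reward Loss

### One Iteration

Put

$$D=\frac{\delta_{\overline R}}{1-\gamma},\qquad w=\delta_R+\gamma\eta D,\qquad\text{so that}\qquad \Lambda=\frac{kw}{1-\gamma}.$$

**Lemma 1** *Every candidate $p$ satisfies $\overline\alpha_p-\underline\alpha_p\le w$.*

*Proof.* For each $t$, the entries of all vectors in $\Gamma_t$ lie in one interval of length $D$. This holds for $\Gamma_0$. It persists because each new entry is a value of $\overline R$ plus $\gamma$ times an average of previous entries, and $\delta_{\overline R}+\gamma D=D$.

If two distributions $\mu,\nu$ lie between vectors $l$ and $u$, then the positive part $(\mu-\nu)^+$ is at most $\mu-l$ and at most $u-\nu$. So for any $f$ with values in $[m,m+D]$,

$$(\mu-\nu)\cdot f=(\mu-\nu)\cdot(f-m)\le D\Big[\Big(1-\sum_i l_i\Big)\wedge\Big(\sum_i u_i-1\Big)\Big].$$

Now pass from one model to another by changing $R$, then $T$, then $O$ in (1). The three changes raise $\alpha_p^N(s)$ by at most $\delta_R$, $\gamma\eta_a^TD$ and $\gamma\eta_a^OD$. The last two together also raise it by at most $\gamma D$, since the double sum is always an average of previous entries. The total is at most $w$. $\square$

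**Lemma 2** *Every candidate $p$ at iteration $t$ satisfies $\alpha_p^M-(k-1)w\preceq\Gamma_t$.*

*Proof.* Let a *round* consist of moving each vector within its band and then pruning. By Lemma 1, a round lowers the envelope by at most $w$. Starting from the vectors $\alpha_p^M$ of all candidates, the L-set is reached in $k-1$ rounds: one for LBP or BGM, and two for BLBP. Finally, $\Gamma_t$ dominates the L-set. $\square$

### The Whole Horizon

From now on, $V_q$ denotes value in the true model $M$. Let $V_t^*(b)$ be the maximum of $b\cdot V_q$ over all $t$-step trees, and let $V_t^E(b)=b\cdot V_p$, where $p$ is the tree that ULVI executes at $b$. The following is Theorem 4 of Ni and Liu (2008a), with an extra factor $1-\gamma^t$.

**Theorem 1** *For each of the four strategies started from $\Gamma_0=\{0\}$, every true model $M\in\widetilde M$, and every $t$,*

$$\|V_t^*-V_t^E\|_\infty\le(1-\gamma^t)\,\frac{k\big((1-\gamma)\delta_R+\gamma\eta\,\delta_{\overline R}\big)}{(1-\gamma)^2}.$$

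*Proof.* In the model $M$, pay the agent a bonus $c_q(s)$ whenever it is in state $s$ with the nonempty tree $q$ left to execute, where

$$c_q=\begin{cases}\overline\alpha_q-\alpha_q^M&\text{if $q$ is kept,}\\ -(k-1)w&\text{otherwise.}\end{cases}$$

With bonuses, the value of $q=\langle a,q_o\rangle$ is $W_q=c_q+B_a^M[W_{q_o}]$, and the empty tree has value $0$.

We claim that *$W_q\preceq\Gamma_t$ for every $t$-step tree $q$, and $W_q=\overline\alpha_q$ if $q$ is kept*. This is clear for $t=0$, so assume it for $t-1$. If $q$ is kept, so are its subtrees, and $W_q=c_q+\alpha_q^M=\overline\alpha_q\in\Gamma_t$.

If $q$ is not kept, fix a belief $b$. By (1),

$$b\cdot B_a^M[x_o]=b\cdot R(\cdot,a)+\sum_o b_o\cdot x_o$$

for vectors $b_o\ge0$ that do not depend on the $x_o$. By induction, for each $o$ there is a kept $(t-1)$-step tree $p_o$ with $b_o\cdot W_{q_o}\le b_o\cdot\overline\alpha_{p_o}$. Then $p=\langle a,p_o\rangle$ is a candidate, and Lemma 2 gives

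$$b\cdot W_q\le b\cdot\alpha_p^M-(k-1)w\le\max_{\alpha\in\Gamma_t}b\cdot\alpha.$$

This proves the claim.

By the claim, the tree $p$ executed at $b$ is optimal with bonuses: $b\cdot W_p\ge b\cdot W_q$ for every $t$-step tree $q$. The vector $W_q-V_q$ is an expected discounted sum of $t$ bonuses, each of which lies in $[-(k-1)w,\,w]$ by Lemma 1. Taking $q$ optimal without bonuses, we obtain

$$0\le b\cdot(V_q-V_p)\le b\cdot(W_p-V_p)-b\cdot(W_q-V_q)\le kw\sum_{i=0}^{t-1}\gamma^i=(1-\gamma^t)\Lambda.\qquad\square$$

The proof explains the constant $k$. One band width is lost in each of the $k-1$ rounds that form the L-set, and one more is lost by storing upper bound vectors. The choice of guess model, the order of pruning and the breaking of ties play no role.

## Tightness of the Bound

Ni and Liu asked whether a tighter compact bound exists. The next result, which is not needed for Theorem 1, limits the possible improvement.

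**Theorem 2** *Fix a strategy, $\gamma\in[0,1)$, $0<\delta\le1/3$ and $0\le\epsilon\le1/3$. There is a two-state BPOMDP with $\delta_R=\delta$, $\eta=\epsilon$ and $\delta_{\overline R}=1-\delta$, together with a true model and a guess model in it, such that*

$$\liminf_{t\to\infty}\|V_t^*-V_t^E\|_\infty\ge\frac{(1-\gamma)\big(1-(k-1)\delta\big)}{1-\gamma+k\gamma\epsilon}\,\Lambda.$$

*Proof.* Take states $s^1,s^2$, a single observation, and actions $j=0,\dots,k-1$. State $s^2$ is absorbing, and action $j$ earns exactly $1-j\delta$ there. In $s^1$, action $j$ earns a reward in $[j\delta,(j+1)\delta]$. It moves to $s^2$ with probability in $[j\epsilon,(j+1)\epsilon]$ and stays with probability in $[1-(j+1)\epsilon,1-j\epsilon]$. The three constants are then as stated.

Say that action $j$ has *level* $u\in[j,j+1]$ if its reward in $s^1$ is $u\delta$ and its probability of moving is $u\epsilon$. Action $0$ has level $0$ in both the true model and the guess model. Each action $j\ge1$ has level $j+1$ in the true model and level $k-1$ in the guess model.

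We show by induction that ULVI keeps only the tree that always plays $0$. Let $\beta$ be the stored vector of this tree at iteration $t-1$. Then $\beta(s^2)\ge\beta(s^1)$, because action $0$ earns the largest possible reward in $s^2$. The backup of $\beta$ under action $j$ at level $u$ is

$$\big(\gamma\beta(s^1)+\lambda u,\ \ 1+\gamma\beta(s^2)-\delta j\big),\qquad \lambda=\delta+\gamma\epsilon\big(\beta(s^2)-\beta(s^1)\big)>0.$$

Levels $j$ and $j+1$ give the lower and upper bound vectors. A common translation and a positive rescaling of the coordinates preserve domination, so we may write this backup as $(u,-j)$.

For each strategy the L-set is $\{(0,0),(1,-1)\}$. In the case of BLBP, action $2$ drops out first because its guess vector $(2,-2)$ lies below $(2,-1)$. The U-set is therefore $\{(1,0),(2,-1)\}$. Its first vector dominates the L-set and its second does not, so UL-Pruning leaves only the first, in either order. This completes the induction.

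From $s^1$, the ULVI policy thus earns $0$. Put $r=1-(k-1)\delta$. As $t\to\infty$, the value from $s^1$ of always playing $k-1$ tends to the solution of

$$V=k\delta+\gamma\Big(\frac{k\epsilon r}{1-\gamma}+(1-k\epsilon)V\Big),$$

which is

$$V=\frac{k\big((1-\gamma)\delta+\gamma\epsilon r\big)}{(1-\gamma)(1-\gamma+k\gamma\epsilon)}\ge\frac{(1-\gamma)r}{1-\gamma+k\gamma\epsilon}\,\Lambda.\qquad\square$$

For fixed $\gamma$, the factor in Theorem 2 tends to $1$ as $\delta,\epsilon\to0$. Hence a bound valid for all horizons and guess models cannot replace $k$ by a smaller constant in either term of $\Lambda$. For the first term take $\epsilon=0$, and for the second take $\gamma>0$ and $\delta=\epsilon^2$.

## Conclusions and Future Work

We have derived the reward-loss bound of Ni and Liu from one fact: the ULVI policy is exactly optimal in the true model after bonuses from an interval of length $kw$ are added to the rewards. For fixed $\gamma$, the bound is sharp in the worst case as the horizon grows and the imprecision vanishes. We have not determined the exact worst-case loss when $\eta$ is comparable to or larger than $1-\gamma$. That question, and bounds that use more detail about the intervals, are left for future work.
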